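# WHEN TO PERTURB: OPTIMAL RATES FOR SINGLE SAMPLE PATH BASED OPTIMIZATION OF MARKOV REWARD PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov reward process can be tuned on line either by perturbing its parameter or by estimating potentials from the unperturbed path. This paper determines when each approach is optimal among all algorithms, for regenerative systems with a continuous state. The controller knows how the parameter moves the state, but does not know the transition density. Let $d$ be the state dimension, and let $\sigma$ be the sum of the smoothness orders of the density in the present and in the next state. We find the minimax parameter error and the minimax cumulative loss up to constant factors. For $d\le 2\sigma-4$, a potential based recursion has error $n^{-1/2}$ and loss $\log n$ without any perturbation. It remains optimal in error exactly up to $d=2\sigma$, and in loss exactly up to $d=6\sigma-8$. Beyond these dimensions perturbation is optimal. Every attainable pair of error and loss exponents is attained by one of the two approaches alone.

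**KeyWords:** Markov reward processes, stochastic approximation, potential, simultaneous perturbation, minimax rate.

## I. INTRODUCTION

Single sample path based optimization improves a parameterized Markov system while it runs, without a full model of its transitions. Fang, Chen and Cao [8] compared two recursive approaches to this problem:

1. Simultaneous perturbation [19]. It works on a general state space with a regeneration state. However, it disturbs the system, and the rate quoted for it in [8] is only $n^{-1/3}$.
2. Estimation of the gradient through potentials [4]. It uses knowledge of how the parameter acts and leaves the system undisturbed. The rate quoted for it is $n^{-1/2}$, but the algorithm needs finitely many states.

They asked for an extension of the second approach to general states. Behind this lies a more basic question: when does a controller have to perturb a system in order to optimize it, and at what price?

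We answer this for systems with an unknown Hölder transition density and a known actuator. We construct a potential based recursion that converges in every state dimension. We then prove lower bounds for *all* algorithms, including those that change the parameter at every transition in response to the whole past. The bounds match, and they have three critical dimensions. For $\sigma=3$, the best error exponents in dimensions $1,\dots,6$ are
$$\tfrac12,\ \tfrac12,\ \tfrac49,\ \tfrac25,\ \tfrac4{11},\ \tfrac13,$$
and the exponent stays at $1/3$ in higher dimensions. The two rates in [8] are thus the ends of one scale.

Earlier gradient estimators for Markov chains use a known likelihood ratio, a known kernel, or randomized actions ([10,11,13,22]). Logarithmic or polylogarithmic loss is known for linear systems with a known input matrix [5], and for finitely parameterized nonlinear systems under an excitation condition [21]. Here the unknown is infinite dimensional, and this creates the intermediate rates. For black-box optimization, the error $n^{-(\sigma-1)/(2\sigma)}$ and the loss $\sqrt n$ are classical ([6,7,14,18]; see [15] for Markov noise). Those lower bounds do not apply to a controller that sees the state and knows the actuator, and in low dimension such a controller beats them. A conflict between final accuracy and cumulative loss is known for bandits [3].

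Several of our tools come from statistics. The gradient is a weighted average derivative [9]. Our estimate of it follows the idea of truncated higher order expansions in [12,16], and our priors use random signs as in [2,17]. Those lower bounds concern independent observations with no control. The main new step is Lemma 5, which bounds the information that an adaptive controller can gain by the size of the perturbations it applies.

The results are stated in Section II and proved in Section III. Section IV discusses their scope.

## II. MAIN RESULTS

The state space is $S=\mathbb T^d\cup\{o\}$, where $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The isolated point $o$ is a regeneration state, as in [8], and $x_0=o$. The parameter ranges over $\Theta=\{\theta\in\mathbb R^m:|\theta|\le2\}$. Put $\Theta_0=\{|\theta|\le1\}$.

Suppose that $\theta$ is applied in state $x$. A point $Y\in\mathbb T^d$ is drawn from a sub-probability density $p(x,\cdot)$, and the next state is $\Phi_\theta(x,Y)$. With the remaining probability the next state is $o$. The one-stage cost (negative reward) is $f(x,\theta)$.

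The density $p$ is **unknown**. The actuator $\Phi$ and the cost $f$ are **known** and infinitely differentiable, and each map $y\mapsto\Phi_\theta(x,y)$ is a diffeomorphism. For example, $\Phi_\theta(x,y)=y+u(x,\theta)$ describes unknown nonlinear dynamics with unknown noise under a deterministic feedback law $u$.

Let $\tau$ be the first return time to $o$, and call $x_0,\dots,x_{\tau-1}$ a cycle. The occupation measure of a cycle and the long-run average cost are
$$M_\theta\varphi=E_\theta\sum_{t<\tau}\varphi(x_t)=\varphi(o)+\int\varphi(z)\mu_\theta(z)\,dz,\qquad \eta(\theta)=\frac{M_\theta f(\cdot,\theta)}{M_\theta1}.$$

To measure smoothness, fix a smooth even function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Let $T_j$ be the Fourier multiplier $\chi(2^{-j}\xi)$. Put $D_0=T_0$, $D_j=T_j-T_{j-1}$, and
$$\|\varphi\|_{C^t}=\sup_{j\ge0}2^{jt}\|D_j\varphi\|_\infty .$$
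This is the Hölder–Zygmund norm. For noninteger $t>0$ it is equivalent to the usual Hölder norm.

Fix $1<\alpha\le s$, $0<\kappa<1$ and $0<\lambda<L$. We use the following conditions.

C1) $\int p(x,y)\,dy\le1-\kappa$ for all $x\in S$.

C2) $\|p\|_{C^\alpha(\mathbb T^d\times\mathbb T^d)}\le L$, and $\|p(x,\cdot)\|_{C^s}\le L$ for all $x\in S$.

C3) $\mu_\theta\ge\kappa$ on $\mathbb T^d$ for all $\theta\in\Theta$.

H1) $\nabla\eta$ is $L$-Lipschitz on $\Theta$.

H2) There is $\theta^*\in\Theta_0$ such that $\nabla\eta(\theta^*)=0$ and $(\theta-\theta^*)\cdot\nabla\eta(\theta)\ge\lambda|\theta-\theta^*|^2$ on $\Theta$.

**Remark 1.** The case $\alpha=s$ is that of a jointly Hölder density. Condition C3) concerns only the occupation density, so $p$ itself may vanish.

Let $\mathcal P$ be the class of densities satisfying these five conditions. An *algorithm* applies at time $t$ a parameter $\vartheta_t\in\Theta$ and reports an estimate $\hat\theta_t$. Both may be arbitrary measurable functions of $x_0,\dots,x_t$ and of an independent random seed. Its worst-case *error* and *loss* are
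$$\mathcal E_n=\sup_{p\in\mathcal P}\big(E|\hat\theta_n-\theta^*|^2\big)^{1/2},\qquad \mathcal R_n=\sup_{p\in\mathcal P}\sum_{t<n}E\big[\eta(\vartheta_t)-\eta(\theta^*)\big].$$
Define
$$\sigma=\alpha+s,\qquad \gamma_1=\frac{2(\sigma-1)}{2\sigma+d},\qquad\gamma_P=\min\{\tfrac12,\gamma_1\},\qquad\gamma_K=\frac{\sigma-1}{2\sigma}.$$
Since $\sigma>2$, we have $1/4<\gamma_K<1/2$. Let $\ell_n=\log n$ if $\gamma_P=1/2$, and $\ell_n=n^{1-2\gamma_P}$ otherwise. Throughout, $n\ge2$. The sign $\lesssim$ hides constants that depend only on $d,m,\alpha,s,\kappa,\lambda,L,\Phi,f$ and fixed design constants.

Both of our algorithms have the form
$$\theta_{k+1}=\Pi(\theta_k-ay_k),\qquad\theta_0\in\Theta_0,\qquad a=\lambda/L^2, \tag{1}$$
where $\Pi$ is the projection onto $\Theta_0$. The vector $y_k$ estimates $\nabla\eta(\theta_k)$. It is computed in stage $k$ from a fixed number of blocks, each consisting of $N_k=\lceil q^k\rceil$ consecutive cycles. Here $1<q<\beta^{-2}$ and $\beta=(1-\lambda^2/L^2)^{1/2}$. The reported estimate is always the current iterate.

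Consider one stage, and write $\theta,N,M,\mu$ for $\theta_k,N_k,M_{\theta_k},\mu_{\theta_k}$. For $\varphi=f(\cdot,\theta)$ or $\varphi=1$, define
$$Q_\theta\psi(x)=\int p(x,y)\psi(\Phi_\theta(x,y))\,dy,\qquad g^\varphi=\sum_{t\ge0}Q_\theta^t\varphi,$$
$$H^\varphi(\theta')=MQ_{\theta'}g^\varphi,\qquad I^\varphi=\nabla H^\varphi(\theta).$$
The function $g^f-\eta g^1$ is the performance potential. Lemma 1 shows that
$$\nabla\eta=\frac{M\nabla_\theta f+I^f-\eta I^1}{M1}. \tag{2}$$
Let $\hat M$ be the empirical occupation measure per cycle of a block run at $\theta$. We take
$$y_k=\frac{\hat M\nabla_\theta f+\hat I^f-\hat\eta\hat I^1}{\hat M1},\qquad\hat\eta=\frac{\hat Mf}{\hat M1}. \tag{3}$$
The two algorithms differ only in $\hat I^\varphi$. Within a cycle, write $V_t^\varphi=\sum_{i=t}^{\tau-1}\varphi(x_i)$, which is $0$ for $t\ge\tau$.

### 2.1 Recursion with simultaneous perturbation

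Let $\Delta$ be uniform on the unit ball of $\mathbb R^m$. Choose a vector polynomial $K$ such that $E[K(\Delta)P(\Delta)]=\nabla P(0)$ for every polynomial $P$ of degree at most $\lfloor\sigma\rfloor$. It exists by the Riesz representation theorem in this finite dimensional space. Such kernels go back to [14].

For each cycle of a second block, draw independently $\Delta$ and an integer $U\ge0$ with $P(U=t)=w_t=\frac\kappa2(1-\frac\kappa2)^t$. Apply $\theta+c\Delta$ at step $U$ of the cycle, if that step occurs, and apply $\theta$ at all other steps. Set
$$\hat I^\varphi=\frac1N\sum_{\rm cycles}\frac{V^\varphi_{U+1}K(\Delta)}{c\,w_U}. \tag{4}$$
Let $\mathcal J=\{\theta\in\Theta_0:\nabla\eta(\theta)\cdot(\theta'-\theta)\ge0\text{ for all }\theta'\in\Theta_0\}$ be the stationary set.

**Theorem 1.** Let $1/4\le\gamma\le\gamma_K$, and use (1), (3), (4) with $c=N_k^{\gamma-1/2}$. Under C1), C2) and H1), $\operatorname{dist}(\theta_k,\mathcal J)\to0$ a.s. On the class $\mathcal P$,
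$$\mathcal E_n\lesssim n^{-\gamma},\qquad\mathcal R_n\lesssim n^{2\gamma}.$$

### 2.2 Recursion based on potentials

Now all cycles of the stage are run at $\theta$. The finite state algorithm of [8] reads the potential of a state from an earlier visit to it. Here no point of $\mathbb T^d$ is visited twice, so we match different visits scale by scale.

Fix one coordinate of $\theta$. Let $b(x,z)\in\mathbb R^d$ be the derivative of $\Phi_\theta(x,y)$ in this coordinate, at the point $y$ with $\Phi_\theta(x,y)=z$. Each block gives three random measures on $\mathbb T^d$:
$$(\tilde\mu,\ \tilde G,\ \tilde F)=\frac1N\sum_{\rm cycles}\ \sum_{t=1}^{\tau-1}\big(1,\ V_t^\varphi,\ b(x_{t-1},x_t)\big)\,\delta_{x_t}.$$
We use blocks numbered $0,\dots,r_0+1$, where $r_0=\lceil2(s+d)/s\rceil$. A superscript indicates the block.

Block $0$ gives $\hat M$ and a rough estimate of $\mu$. By Lemma 1 there is a constant $L_1\ge2$, independent of $p$ and $\theta$, such that $\|T_j\mu\|_{C^s}\le L_1-1$ for all $j$. Let
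$$\mu^\circ=T_{j^\circ}\tilde\mu^{(0)},\qquad j^\circ=\Big\lfloor\frac{\log_2N}{4(s+d)}\Big\rfloor .$$
Put $\hat\mu=\mu^\circ$ if $\min\mu^\circ\ge\kappa/2$ and $\|\mu^\circ\|_{C^s}\le L_1$. Otherwise put $\hat\mu=1$. From the other blocks form
$$\tilde A_1=-\operatorname{div}\tilde F^{(1)},\qquad\tilde A_2=\tilde G^{(2)}/\hat\mu,\qquad\tilde A_i=1-\tilde\mu^{(i)}/\hat\mu\quad(i\ge3).$$

Let $j_*=(\log_2N)/d$ and $J=2(\log_2N)/(2\sigma+d)$. For a vector $\mathbf j=(j_1,\dots,j_r)$ of nonnegative integers, write its entries in decreasing order as $j_{(1)}\ge\dots\ge j_{(r)}$. Define
$$R(\mathbf j)=\sum_{i\ge3}(j_{(i)}-j_*)_+,\qquad\Lambda_r=\{\mathbf j:\ j_{(1)}+R(\mathbf j)\le J\}.$$
The chosen coordinate of $\hat I^\varphi$ is
$$\sum_{r=2}^{r_0+1}\ \sum_{\mathbf j\in\Lambda_r}\int\prod_{i=1}^rD_{j_i}\tilde A_i(z)\,dz. \tag{5}$$
This is a finite sum of integrals of trigonometric polynomials.

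**Theorem 2.** Use (1), (3), (5). Under C1)–C3) and H1), $\operatorname{dist}(\theta_k,\mathcal J)\to0$ a.s. On the class $\mathcal P$,
$$\mathcal E_n\lesssim n^{-\gamma_P},\qquad\mathcal R_n\lesssim\ell_n .$$

### 2.3 Optimality of the two recursions

Theorems 1 and 2 hold for every $\Phi$ and $f$. They cannot be improved even for the simple system
$$\Phi_\theta(x,y)=y+ve_1,\qquad f(x,\theta)=|\theta|^2+1_{\{x=o\}}, \tag{6}$$
where $v$ is the first coordinate of $\theta$ and $e_1$ is the first unit vector.

**Theorem 3.** Consider (6), with $\kappa\le1/4$, $\lambda\le1$ and $L\ge3$. Every algorithm has the following properties.

(a) $\mathcal E_n\gtrsim n^{-\max\{\gamma_P,\gamma_K\}}$.

(b) $\mathcal R_n\gtrsim\min\{\ell_n,\sqrt n\}$.

(c) If $\mathcal E_n=O(n^{-\gamma})$ for some $\gamma>\max\{\gamma_P,1/4\}$, then $\mathcal R_n\mathcal E_n^2\gtrsim1$ for all large $n$.

(d) Let $d>6\sigma-8$. If the loss is $O(\log n)$ uniformly over those $p\in\mathcal P$ that do not depend on $y$, then $\mathcal R_n\gtrsim n^{1-2\gamma_P}$ for all large $n$.

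**Theorem 4.** In the setting of Theorem 3, let $\gamma,\rho>0$. An algorithm with $\mathcal E_n=O(n^{-\gamma})$ and $\mathcal R_n=O(n^\rho)$ exists if and only if at least one of the following holds:

(P) $\gamma\le\gamma_P$ and $\rho\ge1-2\gamma_P$;

(K) $\gamma\le\gamma_K$ and $\rho\ge\max\{1/2,2\gamma\}$.

In case (P) the recursion of Section 2.2 is such an algorithm. In case (K) the recursion of Section 2.1 is one.

By Theorems 1–3, the minimax orders and the approaches attaining them are as follows.

| State dimension | Minimax error | Minimax loss |
|---|---|---|
| $d\le2\sigma-4$ | $n^{-1/2}$, potentials | $\log n$, potentials |
| $2\sigma-4<d\le2\sigma$ | $n^{-2(\sigma-1)/(2\sigma+d)}$, potentials | $n^{(d+4-2\sigma)/(2\sigma+d)}$, potentials |
| $2\sigma<d\le6\sigma-8$ | $n^{-(\sigma-1)/(2\sigma)}$, perturbation | $n^{(d+4-2\sigma)/(2\sigma+d)}$, potentials |
| $d>6\sigma-8$ | $n^{-(\sigma-1)/(2\sigma)}$, perturbation | $\sqrt n$, perturbation |

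**Remark 2.** For $d\le2\sigma$, one algorithm that never perturbs is optimal in both criteria. For $d>2\sigma$, part (c) shows that no algorithm is optimal in both. Part (d) shows that the choice of approach cannot in general be left to the data. The densities in (d) belong to $\mathcal P$ for every $s$. Hence an algorithm with the optimal loss for very smooth noise must miss the rate $\sqrt n$ for rough noise.

## III. PROOFS

We use the following standard facts ([1,20]). For $t>0$, the space $C^t$ is an algebra. Composition with a smooth map is bounded on it, and the operators $T_j$ are uniformly bounded on it. The reciprocal of a function bounded in $C^t$ and bounded away from zero is bounded in $C^t$. For $t>1$, functions in $C^t$ are continuously differentiable. Derivatives of order $r$ satisfy $\|\partial^rD_j\varphi\|_\infty\lesssim2^{jr}\|D_j\varphi\|_\infty$.

By C1), $P(\tau>t)\le(1-\kappa)^t$ from any state, whatever parameters are applied. The first two lemmas serve both recursions.

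**Lemma 1.** Assume C1) and C2). Let $p_\theta(x,z)$ be the density of $Q_\theta$, and put
$$F(z)=\int M(dx)\,p_\theta(x,z)b(x,z),\qquad\nu=-\operatorname{div}F.$$
Then $\|g^\varphi\|_{C^\alpha}$, $\|\mu\|_{C^s}$ and $\|F\|_{C^s}$ are $\lesssim1$. Formula (2) holds, and the chosen coordinate of $I^\varphi$ equals $\int\nu g^\varphi$.

**Proof.** The density $p_\theta$ comes from $p$ by a smooth change of variables and multiplication by a smooth Jacobian. Thus $p_\theta(\cdot,z)$ is bounded in $C^\alpha$, and $p_\theta(x,\cdot)$ is bounded in $C^s$. We also have $M1\le1/\kappa$ and $\|g^\varphi\|_\infty\le\|\varphi\|_\infty/\kappa$. The norm bounds follow from the definition of $F$ and from
$$g^\varphi=\varphi+Q_\theta g^\varphi,\qquad\mu=\int M(dx)\,p_\theta(x,\cdot).$$

Since $M_\theta=\delta_o(\mathrm{Id}-Q_\theta)^{-1}$, the resolvent identity gives
$$M_{\theta'}\varphi-M_\theta\varphi=M_{\theta'}(Q_{\theta'}-Q_\theta)g^\varphi .$$
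As $s>1$, the operator $Q_{\theta'}$ on bounded functions is norm continuous in $\theta'$. So $M_{\theta'}\to M_\theta$ in total variation as $\theta'\to\theta$. As $\alpha>1$, the function $Q_{\theta'}g^\varphi(x)$ is differentiable in $\theta'$, uniformly in $x$. Hence the gradient of $M_{\theta'}\varphi$ at $\theta$ is $I^\varphi$, and the quotient rule gives (2). Differentiation under the integral shows that the chosen coordinate of $I^\varphi$ is $\int F\cdot\nabla g^\varphi=\int\nu g^\varphi$. ■

**Lemma 2.** Assume C1), C2) and H1). Suppose that $E|\hat I^\varphi-I^\varphi|^2\lesssim N^{-2\gamma}$ uniformly in $\theta$, where $0<\gamma\le1/2$. Suppose also that every parameter applied in stage $k$ is within $c_k$ of $\theta_k$. Then $\operatorname{dist}(\theta_k,\mathcal J)\to0$ a.s. On $\mathcal P$,
$$\mathcal E_n\lesssim n^{-\gamma},\qquad\mathcal R_n\lesssim\sum_{k\le1+\log_qn}N_k\big(N_k^{-2\gamma}+c_k^2\big).$$

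**Proof.** Put $\epsilon_k=y_k-\nabla\eta(\theta_k)$. By (2) and (3),
$$(\hat M1)\epsilon_k=(\hat M-M)\nabla_\theta f+(\hat I^f-I^f)-\hat\eta(\hat I^1-I^1)-(\hat\eta-\eta)I^1-(\hat M1-M1)\nabla\eta .$$
Here $\hat M1\ge1$, $|\hat\eta|\le\|f\|_\infty$ and $\hat\eta-\eta=(\hat M-M)(f-\eta)/\hat M1$. Given $\theta_k$, the cycles of a block are i.i.d. Therefore $E|\epsilon_k|^2\lesssim N_k^{-2\gamma}$, and $\sum_k|\epsilon_k|<\infty$ a.s.

The projection in (1) satisfies $y_k\cdot(\theta_{k+1}-\theta_k)\le-|\theta_{k+1}-\theta_k|^2/a$. By H1) and $a\le1/L$,
$$\eta(\theta_{k+1})\le\eta(\theta_k)-\frac{|\theta_{k+1}-\theta_k|^2}{2a}+2|\epsilon_k|.$$
So $\theta_{k+1}-\theta_k\to0$, and then $\theta_k-\Pi(\theta_k-a\nabla\eta(\theta_k))\to0$. Every limit point of $\{\theta_k\}$ therefore lies in $\mathcal J$.

Under H1) and H2), $|\theta-a\nabla\eta(\theta)-\theta^*|\le\beta|\theta-\theta^*|$. Thus
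$$\|\theta_{k+1}-\theta^*\|_{L^2}\le\beta\|\theta_k-\theta^*\|_{L^2}+Cq^{-k\gamma}.$$
Since $\beta q^\gamma<1$, we get $E|\theta_k-\theta^*|^2\lesssim N_k^{-2\gamma}$.

Let $k(n)$ be the stage in progress at time $n$. Each cycle takes at least one step, so $k(n)\le k_+=1+\lfloor\log_qn\rfloor$. Let $k_-$ be the largest $k$ such that stages $0,\dots,k-1$ contain at most $\kappa n/2$ cycles in total. Then $k_+-k_-\lesssim1$. Cycle lengths have conditional means at most $1/\kappa$ and bounded conditional variances. Chebyshev's inequality gives $P(k(n)<k_-)\lesssim1/n$. Consequently
$$E|\theta_{k(n)}-\theta^*|^2\lesssim\frac1n+\sum_{k=k_-}^{k_+}E|\theta_k-\theta^*|^2\lesssim n^{-2\gamma}.$$
Finally, $0\le\eta(\theta)-\eta(\theta^*)\le L|\theta-\theta^*|^2/2$, and the expected duration of stage $k$ given $\theta_k$ is $\lesssim N_k$. Summing over $k\le k_+$ bounds the loss. ■

**Proof of Theorem 1.** Conditioning on $U$ and $\Delta$ shows that one summand of (4) has mean $c^{-1}E[K(\Delta)H^\varphi(\theta+c\Delta)]$. Its second moment is
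$$\lesssim c^{-2}\sum_t(1-\kappa)^t/w_t\lesssim c^{-2}.$$

To bound the bias, fix $x$ and write $p_i=D_ip(x,\cdot)$ and $g_j=D_jg^\varphi$. Then $Q_{\theta'}g^\varphi(x)=\sum_{l\ge0}H_l(\theta')$, where
$$H_l(\theta')=\int p_l(y)\sum_{j\ge l}g_j(\Phi_{\theta'}(x,y))\,dy+\int\sum_{i>l}p_i(y)\,g_l(\Phi_{\theta'}(x,y))\,dy.$$
In the second integral, derivatives in $\theta'$ fall on $g_l\circ\Phi_{\theta'}$. In the first, substitute $z=\Phi_{\theta'}(x,y)$, so that they fall on $p_l\circ\Phi_{\theta'}^{-1}$ and on the Jacobian. This gives $\|\partial^rH_l\|_\infty\lesssim2^{l(r-\sigma)}$ for every fixed $r\ge1$.

Use Taylor's formula with remainder of order $1$, and again with remainder of order $r=\lfloor\sigma\rfloor+1$. By the choice of $K$,
$$\big|c^{-1}E[K(\Delta)H_l(\theta+c\Delta)]-\nabla H_l(\theta)\big|\lesssim\min\{2^{l(1-\sigma)},\ c^{r-1}2^{l(r-\sigma)}\}.$$
The sum over $l$ is $\lesssim c^{\sigma-1}$. Integrating against $M(dx)$, we obtain
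$$E|\hat I^\varphi-I^\varphi|^2\lesssim c^{2\sigma-2}+\frac1{Nc^2}\lesssim N^{-2\gamma},$$
because $\gamma\le\gamma_K$. Apply Lemma 2. Since $\gamma\ge1/4$, the $k$th term of its loss bound is $\lesssim N_k^{2\gamma}$. ■

Theorem 2 needs two more lemmas.

**Lemma 3.** Assume C1)–C3).

(i) The measures $\tilde\mu,\tilde G,\tilde F$ have mean densities $\mu,\mu g^\varphi,F$. The integral of a continuous function $\psi$ against any of their components has variance $\lesssim\|\psi\|_2^2/N$.

(ii) The function $u=1-\mu/\hat\mu$ satisfies $E\|u\|_\infty^{2r_0}\lesssim1/N$.

**Proof.** The means follow from the Markov property. One cycle contributes a sum $\sum_{t=1}^{\tau-1}\zeta_t\psi(x_t)$ with $|\zeta_t|\lesssim\tau$. Its square is $\lesssim\tau^3\sum_{t=1}^{\tau-1}\psi(x_t)^2$. On $\{t<\tau\}$, the conditional mean of $\tau^3$ given $x_0,\dots,x_t$ is $\lesssim(t+1)^3$. Since $p_\theta$ is bounded,
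$$E[1_{\{t<\tau\}}\psi(x_t)^2]\lesssim(1-\kappa)^{t-1}\|\psi\|_2^2 .$$
Summing over $t$ proves (i).

Each Fourier coefficient of $\tilde\mu$ is an average of $N$ i.i.d. variables bounded by the cycle lengths. By the Marcinkiewicz–Zygmund inequality, its error has $L^{2r_0}$ norm $\lesssim N^{-1/2}$. So the random variable $\|\mu^\circ-T_{j^\circ}\mu\|_{C^s}$ has $L^{2r_0}$ norm
$$\lesssim2^{j^\circ(s+d)}N^{-1/2}\le N^{-1/4}.$$
Also $\|T_{j^\circ}\mu-\mu\|_\infty\lesssim N^{-\delta}$, where $\delta=s/(4(s+d))\le1/4$. As $2r_0\delta\ge1$, it follows that $E\|\mu^\circ-\mu\|_\infty^{2r_0}\lesssim1/N$.

We discard $\mu^\circ$ only if $\|\mu^\circ-\mu\|_\infty>\kappa/2$ or $\|\mu^\circ-T_{j^\circ}\mu\|_{C^s}>1$. By Markov's inequality this has probability $\lesssim1/N$. Since $\hat\mu\ge\kappa/2$ always, (ii) follows. ■

**Lemma 4.** Fix $r\ge2$. Let $\tilde A_1,\dots,\tilde A_r$ be independent random distributions on $\mathbb T^d$ with means $A_1,\dots,A_r$. Suppose that $A_1$ is bounded in $C^{s-1}$, $A_2$ in $C^\alpha$, and the other $A_i$ in $C^s$. Suppose that, for smooth $\psi$,
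$$\operatorname{Var}\langle\tilde A_1,\psi\rangle\lesssim\|\nabla\psi\|_2^2/N,\qquad\operatorname{Var}\langle\tilde A_i,\psi\rangle\lesssim\|\psi\|_2^2/N\quad(i\ge2).$$
Put $X_{\mathbf j}=\int\prod_iD_{j_i}\tilde A_i$. Then
$$E\Big|\sum_{\mathbf j\in\Lambda_r}X_{\mathbf j}-\int\prod_iA_i\Big|^2\lesssim N^{-2\gamma_P}.$$

**Proof.** Note first that
$$2^{-(\sigma-1)J}=N^{-1}2^{(1+d/2)J}=N^{-\gamma_1},\qquad J\le2j_* . \tag{7}$$
The frequencies of $D_j$ satisfy $|\xi|\le2^{j+1}$, and also $|\xi|\ge2^{j-1}$ if $j\ge1$. Thus $X_{\mathbf j}=0$ unless $j_{(1)}-j_{(2)}\le2+\log_2r$. All sums below are restricted to such vectors. Up to a constant factor, we may then sum over $j_{(1)}$ and $j_{(3)},\dots,j_{(r)}$ only.

*Bias.* By independence, $EX_{\mathbf j}=\int\prod_iD_{j_i}A_i$. These numbers sum absolutely to $\int\prod_iA_i$. Since $\alpha\le s$ and $j_1,j_2\le j_{(1)}$,
$$|EX_{\mathbf j}|\lesssim2^{j_1+(s-\alpha)j_2}\prod_i2^{-sj_i}\lesssim2^{-(\sigma-1)j_{(1)}}\prod_{i\ge3}2^{-sj_{(i)}}.$$
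The vectors with $j_{(1)}>J$ therefore contribute $\lesssim2^{-(\sigma-1)J}$. The other vectors outside $\Lambda_r$ have $J-R(\mathbf j)<j_{(1)}\le J$. Summing first over $j_{(1)}$, we bound their contribution by a constant times
$$2^{-(\sigma-1)J}\Big(\sum_{0\le j\le J}2^{(\sigma-1)(j-j_*)_+-sj}\Big)^{r-2}.$$
For $j\le J\le2j_*$ we have $(j-j_*)_+\le j/2$. Since $(\sigma-1)/2<s$, the sum in parentheses is bounded. By (7), the bias is $\lesssim N^{-\gamma_1}$.

*Variance of one term.* Write $D_{j_i}\tilde A_i=a_i+W_i$, where $a_i$ is the mean. Put $m_1=2^{j_1}$ and $m_i=1$ for $i\ge2$. The convolution kernel of $D_j$ has squared $L^2$ norm $\lesssim2^{dj}$, and a gradient costs a factor $\lesssim2^j$ in $L^2$. The assumptions thus give
$$\|a_i\|_\infty\lesssim m_i2^{-\alpha j_i},\qquad E\langle W_i,\psi\rangle^2\lesssim\frac{m_i^2\|\psi\|_2^2}N,\qquad\sup_zEW_i(z)^2\lesssim m_i^22^{d(j_i-j_*)}.$$
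The difference $X_{\mathbf j}-EX_{\mathbf j}$ is the sum, over nonempty $\mathcal I\subset\{1,\dots,r\}$, of the terms $\int\prod_{i\in\mathcal I}W_i\prod_{i\notin\mathcal I}a_i$. Choose $i_0\in\mathcal I$. Apply the second bound to $W_{i_0}$, conditionally on the other factors, and then apply the first and third bounds. The second moment of the term is
$$\lesssim\frac{2^{2j_1}}N\prod_{i\in\mathcal I\setminus\{i_0\}}2^{d(j_i-j_*)}\prod_{i\notin\mathcal I}2^{-2\alpha j_i}.$$
Let $i^*$ be a position of the largest entry of $\mathbf j$. If $i^*\in\mathcal I$, take $i_0=i^*$. Otherwise take any $i_0\in\mathcal I$ and use $2^{-\alpha j_{i^*}}\le2^{-\alpha j_{i_0}}$. With $w(j)=2^{-\alpha j}+2^{d(j-j_*)/2}$, we conclude that
$$(\operatorname{Var}X_{\mathbf j})^{1/2}\lesssim N^{-1/2}2^{j_{(1)}}\prod_{i\ge2}w(j_{(i)})\lesssim N^{-1/2}2^{j_{(1)}}w(j_{(1)})\prod_{i\ge3}w(j_{(i)}). \tag{8}$$

*Summation.* By Minkowski's inequality it suffices to sum (8) over $\Lambda_r$. We have $\sum_{j\le j_*}w(j)\lesssim1$. Since $\alpha>1$, the vectors with $R(\mathbf j)=0$ contribute
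$$\lesssim N^{-1/2}\sum_{j\le J}2^jw(j)\lesssim N^{-1/2}+N^{-1}2^{(1+d/2)J}.$$
If $R(\mathbf j)>0$, then $j_{(1)}>j_*$, so $w(j_{(1)})\le2\cdot2^{d(j_{(1)}-j_*)/2}$. Summing first over $j_{(1)}\le J-R(\mathbf j)$, we bound the contribution of these vectors by a constant times
$$N^{-1}2^{(1+d/2)J}\Big(\sum_{j\ge0}w(j)2^{-(1+d/2)(j-j_*)_+}\Big)^{r-2}.$$
The sum in parentheses is bounded. By (7), the total standard deviation is $\lesssim N^{-1/2}+N^{-\gamma_1}$. ■

**Proof of Theorem 2.** Condition on block $0$. The $\tilde A_i$ of Section 2.2 are then independent, with means
$$A_1=\nu,\qquad A_2=(1-u)g^\varphi,\qquad A_i=u\quad(i\ge3).$$
They satisfy the assumptions of Lemma 4 with nonrandom constants. This follows from Lemmas 1 and 3, together with $\hat\mu\ge\kappa/2$ and $\|\hat\mu\|_{C^s}\le L_1$. Moreover,
$$\int\nu g^\varphi=\sum_{r=2}^{r_0+1}\int\prod_{i=1}^rA_i+\int\nu g^\varphi u^{r_0}.$$
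The function $\nu g^\varphi$ is bounded, so Lemma 3(ii) bounds the second moment of the last integral by $C/N$. Hence $E|\hat I^\varphi-I^\varphi|^2\lesssim N^{-2\gamma_P}$. Apply Lemma 2 with $c_k=0$. ■

We turn to the lower bounds, for the system (6). Let $A$ and $B$ be smooth functions on $\mathbb T^d$ with zero integral. Put $B(o)=0$ and
$$p(x,y)=\tfrac12(1+B(x))(1+A(y)),\qquad\Gamma(v)=\int A(y)B(y+ve_1)\,dy. \tag{9}$$
Under a constant parameter, a cycle enters $\mathbb T^d$ with probability $1/2$. After each visit it stays in $\mathbb T^d$ with probability $(1+\Gamma(v))/2$. So $E\tau=1+1/(1-\Gamma(v))$, and
$$\eta(\theta)=|\theta|^2+1-\frac1{2-\Gamma(v)}. \tag{10}$$
Expand $A$ and $B$ by the operators $D_j$. Only equal or neighbouring indices contribute to $\Gamma$. Since $\sigma>2$, the functions $\Gamma,\Gamma',\Gamma''$ are bounded by $C\|A\|_{C^s}\|B\|_{C^\alpha}$.

Suppose that these two norms are below a sufficiently small constant. Then C1)–C3) hold, and the Hessian of $\eta$ has eigenvalues in $[1,3]$. The minimizer is $\theta^*=(v^*,0,\dots,0)\in\Theta_0$, so $p\in\mathcal P$. Moreover,
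$$\operatorname{sign}v^*=\operatorname{sign}\Gamma'(0),\qquad|v^*|\asymp|\Gamma'(0)|,\qquad\eta(\theta)-\eta(\theta^*)\ge\tfrac12(v-v^*)^2. \tag{11}$$

We give the controller slightly more information than the path. In round $t=0,1,\dots$ it chooses $v_t$ as a function of the history $\mathcal H_t$, which consists of the seed and the earlier rounds. It then observes $(Y_t,Z_t)\in\mathbb T^d\times\{\pm1\}$ with density
$$(1+A(y))\,(1+zB(y+v_te_1)) \tag{12}$$
with respect to the uniform law.

The path can be simulated from these rounds. If $x_t=o$, toss a fair coin included in the seed. If $x_t\ne o$, use $Z_{t-1}$ in place of the coin. On the outcome $+1$, set $x_{t+1}=Y_t+v_te_1$. Otherwise set $x_{t+1}=o$. This reproduces (9). Thus, for any algorithm, $\vartheta_t$ and $\hat\theta_t$ are functions of $\mathcal H_t$, and $v_t$ is the first coordinate of $\vartheta_t$.

Next we choose priors. Fix a nonzero smooth function $\psi$ with zero integral and compact support in $(0,1)^d$. Let
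$$\Psi=(\psi,\partial_1\psi),\qquad\Psi^\perp=(-\partial_1\psi,\psi).$$
Let $1/h$ be a positive integer, and divide $\mathbb T^d$ into $h^{-d}$ cubes with corners $z_i$. Put $\Psi_i(y)=\Psi((y-z_i)/h)$ on cube $i$ and $\Psi_i=0$ elsewhere. Define $\Psi_i^\perp$ in the same way. Let the $\xi_i$ be independent and uniform on $\{\pm1\}^2$. For $\omega\in\{-1,0,1\}$, take
$$A=\omega\delta_1\sum_i\xi_i\cdot\Psi_i,\qquad B=\delta_2\sum_i\xi_i\cdot\Psi_i^\perp,\qquad\delta_1=\varepsilon_0h^s,\quad\delta_2=\varepsilon_0h^\alpha .$$
The norms $\|A\|_{C^s}$ and $\|B\|_{C^\alpha}$ are at most $C\varepsilon_0$. Fix $\varepsilon_0$ so small that $p\in\mathcal P$, that (11) holds, and that $|A|,|B|\le1/2$. Integration by parts gives, for every $\xi$,
$$\Gamma'(0)=\int A\,\partial_1B=2\omega\varepsilon_0^2\|\partial_1\psi\|_2^2\,h^{\sigma-1}. \tag{13}$$

Let $P_\omega$ be the joint law of $\xi$ and the history. Let $\mathcal K_\omega$ be the Kullback–Leibler divergence of the law of $\mathcal H_n$ under $P_\omega$ from its law under $P_0$. In the next bound, the first term accounts for comparisons between different visits to a cube. The second term accounts for perturbation.

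**Lemma 5.** For every algorithm and $\omega=\pm1$,
$$\mathcal K_\omega\lesssim n^2h^{2\sigma+d}+h^{2\sigma-2}\sum_{t<n}E_\omega\min\{h^2,v_t^2\}.$$

**Proof.** Given the history, each of the two factors in (12) involves only one $\xi_i$. Hence the posterior law of $\xi$ given $\mathcal H_t$ is a product $\bigotimes_i\pi_i^\omega$, however the $v_t$ were chosen. Let $\pi$ be the uniform law on $\{\pm1\}^2$. Evaluating all posteriors at the same history, set
$$\varrho_i=\|\pi_i^\omega-\pi\|_{TV},\qquad\varrho_i'=\|\pi_i^\omega-\pi_i^0\|_{TV}.$$

By the chain rule, the expected divergence between two posteriors is at most the divergence between the corresponding joint laws of $(\xi,\mathcal H_t)$. We use this twice. First compare $P_\omega$ with the experiment in which $A=B=0$, where the posterior equals the prior. Given $\xi$, one round contributes at most $\|A\|_\infty^2+\|B\|_\infty^2\lesssim\delta_2^2$ to the joint divergence. Then compare $P_\omega$ with $P_0$. Given $\xi$, one round contributes at most $\|A\|_\infty^2\lesssim\delta_1^2$. Divergence is additive over products, so Pinsker's inequality yields
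$$E_\omega\sum_i\varrho_i^2\lesssim t\delta_2^2,\qquad E_\omega\sum_i(\varrho_i')^2\lesssim t\delta_1^2. \tag{14}$$

Write $x=y+v_te_1$. The conditional density of $(Y_t,Z_t)$ given $\mathcal H_t$ is
$$r_\omega(y,z)=1+E_\omega[A(y)|\mathcal H_t]+zE_\omega[B(x)|\mathcal H_t]+zE_\omega[A(y)B(x)|\mathcal H_t].$$
In particular, $r_0=1+zE_0[B(x)|\mathcal H_t]\ge1/2$. Let $y$ lie in cube $i$ and $x$ in cube $i'$. Then
$$|E_\omega[A(y)|\mathcal H_t]|\lesssim\delta_1\varrho_i,\qquad|E_\omega[B(x)|\mathcal H_t]-E_0[B(x)|\mathcal H_t]|\lesssim\delta_2\varrho'_{i'}.$$

If $i\ne i'$, the conditional mean of $A(y)B(x)$ factorizes, and its absolute value is $\lesssim\delta_1\delta_2\varrho_i$. If $i=i'$, it equals
$$\omega\delta_1\delta_2\,\Psi_i(y)\cdot\Psi_i^\perp(x)+O(\delta_1\delta_2\varrho_i).$$
Now $\Psi_i(y)\cdot\Psi_i^\perp(y)=0$, and $\Psi_i^\perp$ has Lipschitz constant $\lesssim1/h$. So $|\Psi_i(y)\cdot\Psi_i^\perp(x)|\lesssim\min\{1,|v_t|/h\}$.

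Each cube has volume $h^d$, and the shift $y\mapsto x$ preserves volume. Therefore
$$\mathrm{KL}(r_\omega\|r_0)\le2\int(r_\omega-r_0)^2\lesssim h^d\sum_i\big(\delta_1^2\varrho_i^2+\delta_2^2(\varrho_i')^2\big)+\delta_1^2\delta_2^2\min\{1,v_t^2/h^2\}.$$
Take $E_\omega$, use (14), and sum over $t<n$ by the chain rule. Since $\delta_1\delta_2=\varepsilon_0^2h^\sigma$, the lemma follows. ■

**Lemma 6.** There is $c_0\in(0,1)$ with the following property for every algorithm. Let $0<\varepsilon\le c_0n^{-\gamma_1}$. Suppose that
$$\varepsilon\le c_0n^{-\gamma_K}\qquad\text{or}\qquad\varepsilon^2(\mathcal R_n+n\varepsilon^2)\le c_0 .$$
Then $\mathcal E_n\ge c_0\varepsilon$ and $\mathcal R_n\ge c_0n\varepsilon^2$.

**Proof.** Take $1/h=\lceil\varepsilon^{-1/(\sigma-1)}\rceil$, so that $2^{1-\sigma}\varepsilon\le h^{\sigma-1}\le\varepsilon$. The first term in Lemma 5 is at most $n^2\varepsilon^{2/\gamma_1}\le c_0^{2/\gamma_1}$.

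Under the first alternative, the second term is at most $nh^{2\sigma}\le n\varepsilon^{1/\gamma_K}\le c_0^{1/\gamma_K}$. Under the second alternative, (11) and (13) give
$$\sum_{t<n}E_\omega v_t^2\le4\mathcal R_n+Cn\varepsilon^2,$$
so the second term is $\lesssim c_0$.

Choose $c_0$ so small that each term, with the constant of Lemma 5, is at most $1/16$. Then $\mathcal K_{\pm1}\le1/8$. By Pinsker's inequality, the laws of $\mathcal H_n$ under $P_1$ and $P_{-1}$ are within $1/2$ in total variation. Every statistic $\hat v$ of $\mathcal H_n$ thus satisfies
$$P_1(\hat v\le0)+P_{-1}(\hat v>0)\ge\tfrac12 .$$
By (11) and (13), $\omega v^*\gtrsim\varepsilon$ under $P_\omega$. Hence
$$E_1(\hat v-v^*)^2+E_{-1}(\hat v-v^*)^2\gtrsim\varepsilon^2 .$$
Apply this to the first coordinate of $\hat\theta_n$ and to each $v_t$ with $t<n$. Use (11), and decrease $c_0$ if necessary. ■

**Proof of Theorem 3.** We first show that
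$$\mathcal E_n\gtrsim n^{-1/2},\qquad\mathcal R_n\gtrsim\log n. \tag{15}$$
In (9), take $A(y)=\zeta\cos2\pi y_1$ and $B(x)=\varepsilon_1\sin2\pi x_1$, where $0\le\zeta\le\varepsilon_1$ and $\varepsilon_1$ is a small constant. Here $y_1$ and $x_1$ denote first coordinates. Then $\Gamma(v)=\frac12\zeta\varepsilon_1\sin2\pi v$. By (10), $v^*(\zeta)$ solves
$$2v=\frac{\pi\zeta\varepsilon_1\cos2\pi v}{(2-\Gamma(v))^2}.$$
For small $\varepsilon_1$, implicit differentiation gives $dv^*/d\zeta\gtrsim1$.

The divergence between the laws of $\mathcal H_t$ at $\zeta$ and $\zeta'$ is $\lesssim t(\zeta-\zeta')^2$. Take $\zeta'=\zeta+c(t+1)^{-1/2}$ with a small constant $c\le\varepsilon_1/2$. The two laws are then within $1/2$ in total variation. So the mean squared errors of any statistic $\hat v$ of $\mathcal H_t$ at these two points have sum $\gtrsim1/(t+1)$. Integration over $0\le\zeta\le\varepsilon_1/2$ gives
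$$\int_0^{\varepsilon_1}E_\zeta(\hat v-v^*(\zeta))^2\,d\zeta\gtrsim\frac1{t+1}.$$
The case $t=n$ gives the first part of (15). Taking $\hat v=v_t$ and summing over $t<n$ gives the second.

(a) Lemma 6 with $\varepsilon=c_0n^{-\max\{\gamma_1,\gamma_K\}}$ gives $\mathcal E_n\gtrsim n^{-\max\{\gamma_1,\gamma_K\}}$. Combine this with (15).

(b) Let $\varepsilon=c\min\{n^{-\gamma_1},n^{-1/4}\}$, where $c\le c_0$ and $2c^4\le c_0$. Either $\mathcal R_n>n\varepsilon^2$, or the second alternative of Lemma 6 holds. In both cases $\mathcal R_n\gtrsim\min\{n^{1-2\gamma_1},\sqrt n\}$. Combine this with (15).

(c) By (15), $\gamma\le1/2$, so $\gamma_P=\gamma_1$. Put $\varepsilon=2\mathcal E_n/c_0>0$. For large $n$ we have $\varepsilon\le c_0n^{-\gamma_1}$ and $n\varepsilon^4\le c_0/2$. The conclusion $\mathcal E_n\ge c_0\varepsilon$ of Lemma 6 is false. Its second alternative must therefore fail, and $\varepsilon^2\mathcal R_n>c_0/2$.

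(d) Here $\gamma_P=\gamma_1<1/4$. Take $\varepsilon=c_0n^{-\gamma_1}$, and choose $h$ as in Lemma 6. Under $P_0$ the density $p$ does not depend on $y$, and $\eta(\theta)=|\theta|^2+1/2$. By assumption, $E_0\sum_{t<n}v_t^2\le C_1\log n$ for some $C_1$. The event
$$\mathcal G=\Big\{\sum_{t<n}v_t^2\le4C_1\log n\Big\}$$
thus has $P_0(\mathcal G)\ge3/4$.

Modify the algorithm so that it applies $\theta=0$ from the first time that this bound would be exceeded. Under every system, the probability that no modification occurs equals the original probability of $\mathcal G$. For the modified algorithm, Lemma 5 gives $\mathcal K_1\le1/16+O(\varepsilon^2\log n)\le1/8$ for large $n$. By Pinsker's inequality, $P_1(\mathcal G)\ge1/2$.

On $\mathcal G$, (11) shows that the loss of the original algorithm is at least $n(v^*)^2/4-2C_1\log n$. The loss is always nonnegative, and $|v^*|\gtrsim\varepsilon$ under $P_1$. Hence $\mathcal R_n\gtrsim n^{1-2\gamma_P}$ for large $n$. ■

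**Proof of Theorem 4.** In case (P), use Theorem 2. In case (K), use Theorem 1 with the exponent $\max\{\gamma,1/4\}$.

Conversely, suppose that $(\gamma,\rho)$ is attained and that (P) fails.

If $\gamma>\gamma_P$, Theorem 3(a) gives $\gamma\le\gamma_K$. When $\gamma>1/4$, part (c) gives $\rho\ge2\gamma$. When $\gamma\le1/4$, we have $\gamma_P<1/4$, and part (b) gives $\rho\ge1/2$. So (K) holds.

If $\gamma\le\gamma_P$, then $0<\rho<1-2\gamma_P$. Part (b) now forces $\rho\ge1/2$ and $\gamma_P<1/4$. Thus $\gamma<1/4<\gamma_K$, and (K) holds again. ■

## IV. CONCLUDING REMARKS

The potential approach of [8] extends to continuous states, and for the class considered here the two approaches of that paper cover all attainable exponents. Perturbation cannot improve the order of the minimax error when $d\le2\sigma$, nor that of the minimax loss when $d\le6\sigma-8$.

The optimality statements are worst-case statements. The upper bounds hold for every smooth actuator and cost, while the lower bounds are proved for the pair (6). Particular systems may be easier. We have not optimized the dependence of the constants on $d$ and $m$, or the cost of computing (5).

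Two directions remain open. One is to widen the class, by allowing $\alpha>s$ or $\alpha\le1$, unbounded states, or chains with no regeneration state. The other is partial observation, also raised in [8]. The estimate (5) uses the whole state, and it is not known how the critical dimensions change when only an aggregate of the state is seen.
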